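# A Short Proof of the 2/3-Approximation for the Maximum Asymmetric Traveling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the maximum asymmetric traveling salesman problem with nonnegative weights has a deterministic, combinatorial 2/3-approximation algorithm that needs only one maximum weight perfect matching. The theorem and the underlying relaxation are due to Paluch, Elbassioni and van Zuylen. We describe their relaxation as an undirected cycle cover in which every node chooses its own direction of travel. The textbook 2-factor reduction then replaces their special gadget, and a single rounding rule, valid for every cycle, replaces their separate constructions.

**Keywords and phrases:** approximation algorithm, maximum asymmetric traveling salesman problem, 2-factor, perfect matching

## 1 Introduction

An instance of the maximum asymmetric traveling salesman problem (Max ATSP) is a complete directed graph on a set $V$ of $n$ nodes, with a rational weight $w(i,j)\ge 0$ on every arc. We look for a tour, that is, a directed Hamiltonian cycle, of the largest possible weight $\mathrm{OPT}$. The problem generalizes maximal compression of strings [9] and has served as a subroutine for the shortest superstring problem [1].

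Kaplan, Lewenstein, Shafrir and Sviridenko [4] obtained the ratio $\frac23$ by rounding a linear program. Paluch, Elbassioni and van Zuylen [8] reached the same ratio with one matching computation, by introducing cycle covers with *half-edges*. Theirs is the simplest earlier proof we know. Half-edges were later applied to weights zero and one [6] and to the symmetric problem [2]. Preprints of Paluch use them, with much longer arguments, for the ratios $\frac7{10}$ [7] and $\frac34$ [5] for Max ATSP. Our aim is to simplify the proof of the theorem of [8], and we do not improve its ratio.

The idea is to look at nodes instead of arcs. We cover $V$ by undirected cycles of length at least three, and each node declares one neighbor to be its predecessor and the other its successor. Neighbors need not agree. This is the relaxation of [8] in a different form: a node that chooses an arc holds the half of that arc incident to it. From [8] we also take the plan of averaging over three sets of paths, built roughly from the clockwise arcs, the anticlockwise arcs, and the arcs on which both ends agree. Both steps of that plan become simpler.

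*Computing the cover.* In [8], each pair of nodes gets a gadget with six auxiliary nodes and ten edges, whose possible matchings are then inspected. The same gadget is used in [6, 7]. In our formulation the standard reduction from 2-factors to perfect matchings, which goes back to Tutte [10], is enough. It has two auxiliary nodes and five edges per pair, and its perfect matchings are in bijection with the covers.

*Rounding the cover.* The proof in [8] sorts edges into directed, two-headed and two-tailed ones, and shows that the last two kinds alternate. It then gives one construction for directed cycles, another for the remaining cycles, and an exception to the latter. We pick two adjacent nodes that between them represent every direction chosen on their cycle. Each of the two contributes one path, and the other nodes supply the third set. This needs no edge types, no alternation argument and no exception.

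## 2 Locally Oriented Cycle Covers

We assume $n\ge3$, since smaller instances are trivial. Arcs are directed and edges are undirected. The arcs *on* an edge $\{i,j\}$ are $(i,j)$ and $(j,i)$. A *path set* is the arc set of a collection of node-disjoint directed paths. The only outside result we use is that a maximum weight perfect matching in a graph that has a perfect matching can be found in polynomial time by a deterministic combinatorial algorithm [3].

▶ **Definition 1.** A *locally oriented cycle cover* assigns to each node $i$ a predecessor $p(i)\in V$ and a successor $s(i)\in V$ such that, for all $i,j\in V$,

1. the nodes $p(i)$, $i$, $s(i)$ are distinct;
2. $j\in\{p(i),s(i)\}$ if and only if $i\in\{p(j),s(j)\}$.

We say that $i$ *chooses* the arcs $(p(i),i)$ and $(i,s(i))$. The *value* of the cover is
$$\sum_{i\in V}\bigl(w(p(i),i)+w(i,s(i))\bigr).$$

A tour of weight $W$ is such a cover, of value $2W$, because each of its arcs is chosen by both ends.

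▶ **Lemma 2.** *A locally oriented cycle cover of maximum value can be found by one maximum weight perfect matching computation, in a graph with $n(n+1)$ nodes.*

**Proof.** Create nodes $\mathrm{in}_i$ and $\mathrm{out}_i$ for each $i\in V$. For each ordered pair $i\ne j$, create a node $[i,j]$ and join it

- to $\mathrm{in}_i$ with weight $w(j,i)$,
- to $\mathrm{out}_i$ with weight $w(i,j)$,
- to $[j,i]$ with weight $0$.

Given a perfect matching, let $[i,p(i)]$ and $[i,s(i)]$ be the partners of $\mathrm{in}_i$ and $\mathrm{out}_i$. Condition 1 holds because the partners are distinct. The edge between $[i,j]$ and $[j,i]$ is in the matching exactly when $j\notin\{p(i),s(i)\}$ and, by symmetry, exactly when $i\notin\{p(j),s(j)\}$. This is condition 2.

Conversely, given a cover, match $\mathrm{in}_i$ to $[i,p(i)]$ and $\mathrm{out}_i$ to $[i,s(i)]$. By condition 2, the remaining nodes come in pairs $[i,j],[j,i]$, which we match to each other. In both directions, the weight of the matching equals the value of the cover. ◀

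▶ **Lemma 3.** *Given a locally oriented cycle cover, we can construct in linear time three path sets whose weights add up to at least its value.*

**Proof.** By Definition 1, the edges $\{i,p(i)\}$ and $\{i,s(i)\}$, for $i\in V$, form a simple graph with all degrees equal to two. Its components are cycles of length at least three. They are node-disjoint, so it suffices to treat one cycle $C$ and then take unions.

There are two ways to orient $C$ as a directed cycle. For a node $x$ of $C$, let $C_x$ be the one that contains the two arcs chosen by $x$. Pick adjacent nodes $u,v$ of $C$ such that
$$C_x\in\{C_u,C_v\}\quad\text{for every node $x$ of $C$.}\tag{$*$}$$
To do so, take adjacent nodes with different orientations if there are any, and any adjacent nodes otherwise. Let $u',u,v,v'$ be consecutive on $C$, where $u'=v'$ if $C$ is a triangle. Let $X$ be the set of nodes of $C$ other than $u$ and $v$. Define three sets of arcs:

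- $P_1$ is $C_u$ without its arc on $\{v,v'\}$.
- $P_2$ is $C_v$ without its arc on $\{u,u'\}$.
- $P_3$ consists of the arcs on edges of $C$ that have an end in $X$ and are chosen by each of their ends in $X$.

The sets $P_1$ and $P_2$ are directed paths. The set $P_3$ has at most one arc on each edge of $C$ and none on $\{u,v\}$. It therefore has no cycle, and it meets each of $u,v$ at most once. At a node $x\in X$ it contains only arcs chosen by $x$, so at most one arc enters $x$ and at most one leaves. Hence $P_3$ is a path set too.

On each edge $e$ of $C$, each of the two ends chooses one arc, possibly the same one. We charge these two choices to two different sets, each containing the arc charged to it.

- If $e$ is incident to $u$ or $v$, charge a choice of $u$ to $P_1$, a choice of $v$ to $P_2$, and a choice of a node of $X$ to $P_3$.
- Otherwise, each of $P_1,P_2$ has exactly one arc on $e$, and by $(*)$ both choices are among these arcs. If the choices differ, one lies in $P_1$ and the other in $P_2$. If they coincide, the arc lies in $P_3$ as well as in $P_1$ or $P_2$.

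No set is charged twice on the same edge, and weights are nonnegative. Summing over the edges of $C$ gives
$$w(P_1)+w(P_2)+w(P_3)\ \ge\ \sum_{x\in V(C)}\bigl(w(p(x),x)+w(x,s(x))\bigr).\qquad ◀$$

▶ **Corollary 4.** *Max ATSP with nonnegative weights has a deterministic polynomial-time $\frac23$-approximation algorithm. The algorithm is combinatorial and uses a single maximum weight perfect matching computation.*

**Proof.** An optimal tour is a cover of value $2\,\mathrm{OPT}$, so Lemma 2 finds a cover of at least that value. The heaviest of the three path sets from Lemma 3 then weighs at least $\frac23\mathrm{OPT}$. Regard each node that it misses as a one-node path, and join all the paths cyclically, in any order, to form a tour. The added arcs exist because the graph is complete, and their weights are nonnegative. ◀

▶ **Remark.** The exception in the proof of Lemma 3 of [8] needs a small repair as printed. Consider a cycle $1,2,3,4$ on which nodes $1,3$ choose one orientation and nodes $2,4$ the other. The first two sets built there are directed 4-cycles. The prescribed remedy is to reverse one edge in both, but this creates a node of out-degree two. The rule above needs no adjustment for this cycle. With $u=1$ choosing $4\to1\to2$ and $v=2$, it returns the path $3\to4\to1\to2$, the path $4\to3\to2\to1$, and the set $\{(2,3),(1,4)\}$.

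## References

1. Dany Breslauer, Tao Jiang, and Zhigen Jiang. Rotations of periodic strings and short superstrings. *J. Algorithms*, 24(2):340–353, 1997.
2. Szymon Dudycz, Jan Marcinkowski, Katarzyna Paluch, and Bartosz Rybicki. A 4/5-approximation algorithm for the maximum traveling salesman problem. arXiv:1512.09236.
3. Jack Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *J. Res. Nat. Bur. Standards*, 69B:125–130, 1965.
4. Haim Kaplan, Moshe Lewenstein, Nira Shafrir, and Maxim Sviridenko. Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. *J. ACM*, 52(4):602–626, 2005.
5. Katarzyna Paluch. Better approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:1401.3670.
6. Katarzyna Paluch. Maximum ATSP with weights zero and one via half-edges. arXiv:1408.1431.
7. Katarzyna Paluch. New approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:2005.10800.
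8. Katarzyna Paluch, Khaled Elbassioni, and Anke van Zuylen. Simpler approximation of the maximum asymmetric traveling salesman problem. In *STACS 2012*, volume 14 of *LIPIcs*, pages 501–506, 2012.
9. Jorma Tarhio and Esko Ukkonen. A greedy approximation algorithm for constructing shortest common superstrings. *Theor. Comput. Sci.*, 57:131–145, 1988.
10. W. T. Tutte. A short proof of the factor theorem for finite graphs. *Canad. J. Math.*, 6:347–352, 1954.
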